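\documentclass[submission,copyright,creativecommons]{eptcs}
\providecommand{\event}{}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Atoms}{{\bf P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\y}{{\bf y}}
\newcommand{\lex}{\mathsf{lex}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\0}{{\bf 0}}
\newcommand{\1}{{\bf 1}}
\renewcommand{\phi}{\varphi}

\title{Consistent Voting with Delegable Proxy: \\ A Characterization of Leximin Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\titlerunning{Consistent Voting with Delegable Proxy}
\def\authorrunning{}

\begin{document}
\maketitle

\begin{abstract}
A voter who delegates interdependent issues to different trustees may receive inconsistent advice. The paper studies repair rules, which compute her ballot from this advice and from the options left open by her direct votes, for arbitrary integrity constraints. Votes may carry fractional weight, and delegation cycles count as abstentions. If every voter reduces the weights of conflicting votes by the leximin criterion, then each election has exactly one stable profile, and vote copying reaches it in polynomially many steps. The main theorem is the converse. Let voters choose from any menu of minimal-change repair rules that is closed under renaming issues and exchanging acceptance with rejection. If copying always converges, or if stable profiles are always unique, then every rule on the menu is leximin on all advice that can be generated from direct votes. The paper also shows that no such neutral menu, minimal or not, has either guarantee if it avoids fractional weights or if it avoids abstention.
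\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

In liquid democracy \cite{behrens} a voter may hand each issue to a trustee of her choice, who may hand it on. When issues are logically related, trustees who each vote consistently can jointly commit their follower to a contradiction. Christoff and Grossi \cite{cg} made this problem precise in binary aggregation and proposed a remedy: treat delegation as the copying of votes, prevent voters from copying their way into inconsistency, and count the ballots once they have settled. Remedies of this kind create feedback. A voter who corrects her vote on $p$ because of what she hears on $q$ changes what her followers hear on $p$, and these may be the very people she trusts on $q$. Ballots may then fail to settle, or settle in several ways, although no single issue has a delegation cycle. We ask which ways of correcting ballots avoid this.

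\paragraph{Context}
The danger of inconsistent policies under issue-specific delegation was pointed out in \cite{blum}. In the process of \cite{cg}, a voter with inconsistent advice keeps her previous opinion, so the outcome depends on the opinions from which the process starts. For diffusion by majority, deciding convergence is PSPACE-complete \cite{chistikov}. Other remedies have been developed for rankings \cite{brill}, for knapsack ballots \cite{jain} and for judgment aggregation \cite{nelissen}. Two papers are closest to ours. Colley and Grandi \cite{colley} show that restoring consistency with the fewest changes is NP-complete, and give polynomial-time centralized procedures that use the voters' priorities over issues. K\"oppe et al.\ \cite{koppe} resolve delegations of cumulative ballots as fixed points. They prove existence, and find that their best-response map need not be a contraction. In the different setting of ranked delegations on one issue, fractional votes were used to escape an impossibility in \cite{utke}. These works analyse particular procedures. We know of no earlier characterization of the repairs that make multi-issue copying well behaved.

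The repair we arrive at is familiar in other fields. It is the constrained equal awards rule of rationing \cite{thomson}, extended to general constraints, and it is the max-min fair allocation of data networks \cite{bertsekas,radunovic}. Our proof that it works adapts the bottleneck arguments of the latter literature (cf.\ \cite{charny}). The main contribution is the converse. We assume neither continuity nor monotonicity, and no individual rule is required to treat issues equally. Leximin follows from stability, once repairs are minimal and the system as a whole is neutral.

\paragraph{Outline}
Section \ref{sec:graded} extends binary opinions with fractional weights. Section \ref{sec:model} defines repair rules. These have no memory, apply to all constraints, and see only a voter's advice and the options her direct votes leave open. Section \ref{sec:analysis} contains the results. Leximin repair gives every election a unique stable profile, which copying reaches quickly (Theorem \ref{thm:lex}). Among neutral menus of minimal rules, nothing else guarantees convergence or uniqueness, up to behaviour on advice that direct votes cannot generate (Theorem \ref{thm:main}). Every neutral menu with either guarantee needs both fractional weights and abstention (Theorem \ref{thm:imp}). Section \ref{sec:conclusions} discusses the limits of the analysis. Proofs are in the appendix.

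%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Graded Binary Aggregation} \label{sec:graded}

As in \cite{cg}, a \emph{BA structure} $\langle N,\Atoms,\gamma\rangle$ has a set $N$ of $n$ voters, a set $\Atoms$ of $m$ issues, and a satisfiable propositional constraint $\gamma$ over $\Atoms$. Issues come from a fixed countably infinite supply. For a set $D$ of issues, $\pm D$ is the set of literals $p,\neg p$ with $p\in D$. Literals are denoted $\phi,\psi$, and double negations cancel.

\subsection{Graded Opinions}

A \emph{vote} is a pair $a=(a^+,a^-)$ of non-negative reals with $a^++a^-\leq 1$. It records the support for a literal and for its negation, and the remainder is abstention. We call $a^+$ the \emph{weight} of $a$, and $(a^-,a^+)$ the \emph{flip} of $a$. The ordinary votes are $\1=(1,0)$, $\0=(0,1)$ and $\ast=(0,0)$.

A \emph{graded opinion} on a finite set $D$ is a vector $y\in[0,1]^{\pm D}$ with $y(p)+y(\neg p)\leq 1$ for all $p\in D$. Its vote on $\phi$ is $(y(\phi),y(\neg\phi))$. The opinion is:
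\begin{itemize}
\item \emph{whole} if all its entries are $0$ or $1$;
\item \emph{complete} if $y(p)+y(\neg p)=1$ for all $p$;
\item \emph{plain} if its entries are in $\mathbb{Q}$ and $y(p)\,y(\neg p)=0$ for all $p$.
\end{itemize}
Vectors are compared entrywise. We write $y\wedge\lambda$ for the vector with entries $\min(y(\phi),\lambda)$, and $e_\phi$ for the unit vector at $\phi$.

\begin{definition}[Consistency]
Let $\emptyset\neq X\subseteq\set{0,1}^D$. A probability distribution $\mu$ on $X$ \emph{supports} a graded opinion $y$ if $\mu(\phi)\geq y(\phi)$ for all $\phi\in\pm D$, where $\mu(\phi)$ is the probability that $\phi$ is true. The opinion is \emph{$X$-consistent} if some distribution on $X$ supports it. The set of $X$-consistent opinions is $K(X)$.
\end{definition}

The set $K(X)$ is a polytope, and it is closed under lowering entries towards $0$. A whole opinion belongs to it exactly when it extends to a member of $X$, which is the notion of consistency in \cite{cg}.

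\begin{example} \label{ex:card}
For integers $M\geq 1$ and $k\geq 0$, the \emph{cardinality constraint} $C_{M,k}$ allows at most $k$ of $M$ issues to be accepted. Its convex hull is $\set{x\in[0,1]^M \mid \sum_p x_p\leq k}$. So a graded opinion $y$ is $C_{M,k}$-consistent if and only if $\sum_p y(p)\leq k$.
\end{example}

\subsection{Majority}

Let $y$ be a graded opinion on $\Atoms$ that is consistent with the set of models of $\gamma$. Its \emph{closure} is given by $\cl(y)(\phi)=\min_\mu\mu(\phi)$, where $\mu$ ranges over the distributions on these models that support $y$.\footnote{This is Walley's natural extension \cite{walley}.} The closure is again consistent, and on whole opinions it is closure under logical consequence. Given consistent opinions $y_1,\dots,y_n$, \emph{majority} accepts $\phi$ if
\begin{align} \label{eq:maj}
\sum_{i\in N}\cl(y_i)(\phi) > \sum_{i\in N}\cl(y_i)(\neg\phi).
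\end{align}
The agenda $\pm\Atoms$ is \emph{simple} if every minimal $\gamma$-inconsistent set of literals has at most two elements. Proposition 1 of \cite{cg} carries over to graded opinions.

\begin{proposition} \label{prop:maj}
On a simple agenda, the set of literals that majority accepts from consistent graded opinions is consistent and closed under consequence, given $\gamma$.
\end{proposition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Liquid Democracy with Repairs} \label{sec:model}

\subsection{Proxy Profiles and Repair Rules}

In a \emph{proxy profile}, each voter $i$ delegates a set $D_i\subseteq\Atoms$ of issues, naming a trustee $r_p(i)\neq i$ for each $p\in D_i$. On every other issue she votes $\1$, $\0$ or $\ast$ directly. Her direct votes must be jointly consistent with $\gamma$. They leave her a non-empty set of \emph{options} $X_i\subseteq\set{0,1}^{D_i}$, namely the restrictions to $D_i$ of the models of $\gamma$ that agree with them.

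Following \cite{cg}, a voter whose chain of delegations on $p$ runs into a cycle abstains on $p$. We record this as a direct abstention. From now on, therefore, \emph{every chain of delegations on a single issue ends in a direct voter}, its guru. Cycles that run through several issues are allowed.

\begin{definition}[Repair rules]
A \emph{repair rule} $\rho$ takes a non-empty $X\subseteq\set{0,1}^D$, for any finite set $D$ of issues, and a graded opinion $t$ on $D$, called the \emph{advice}. It returns an opinion $\rho(X,t)\in K(X)$, with $\rho(X,t)=t$ whenever $t\in K(X)$. The rule is \emph{minimal} if no other member of $K(X)$ ever lies entrywise between $\rho(X,t)$ and $t$.
\end{definition}

If $y\in K(X)$, then the entrywise minimum of $y$ and $t$ is in $K(X)$ and lies between $y$ and $t$. So $\rho$ is minimal exactly when $\rho(X,t)$ is always a maximal element of
\[
K(X,t)=\set{y\in K(X)\mid y\leq t}.
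\]
One minimal rule goes through the advised literals in some order of priority and keeps as much of each as it can. Another takes the Euclidean projection onto $K(X)$.

A platform may let voters influence how their ballots are repaired, for instance by stating priorities, degrees of trust or default opinions. Each such statement selects a rule. We therefore describe a platform by a non-empty set $\R$ of repair rules, its \emph{menu}. A \emph{renaming} is a permutation $\pi$ of all literals with $\pi(\neg\phi)=\neg\pi(\phi)$. It acts on option sets and on opinions in the obvious way.

\begin{definition}[Neutrality]
A menu $\R$ is \emph{neutral} if, for every $\rho\in\R$ and every renaming $\pi$, it also contains the rule $(X,t)\mapsto\pi\rho(\pi^{-1}X,\pi^{-1}t)$.
\end{definition}

Neutrality only says that the platform has no built-in preference among issues, or between acceptance and rejection. The rules on the menu may be very asymmetric. The menu of all priority rules is neutral, for example.

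\subsection{Resolutions and Copying}

An \emph{election} over $\R$ consists of a BA structure, a proxy profile, and a rule $\rho_i\in\R$ for each voter. A \emph{graded profile} $\y=(y_1,\dots,y_n)$ gives each voter $i$ a graded opinion on $\Atoms$ that equals her direct votes outside $D_i$. Where no confusion can arise we identify $y_i$ with its restriction to $D_i$. The advice $t_i(\y)$ of voter $i$ is the opinion on $D_i$ whose vote on $p$ is the vote of $y_{r_p(i)}$ on $p$.

\begin{definition}[Copying]
The \emph{copying process} from a graded profile $\y^0$ is defined by
\[
y_i^{T+1}=\rho_i\big(X_i,t_i(\y^T)\big) \qquad (i\in N,\ T\geq 0).
\]
A fixed point of this update is a \emph{resolution} of the election. The \emph{blank} profile is the one with vote $\ast$ on all delegated issues.
\end{definition}

In a resolution every ballot is consistent with $\gamma$, and every voter can check her own ballot against those of her trustees. A platform should want copying to converge, and it should want the voters' instructions to determine a single resolution.

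\begin{example} \label{ex:ab}
Let $\gamma=\neg(p\wedge q)$. Alice delegates $p$ to a guru who accepts it, and $q$ to Bob. Bob delegates $q$ to a guru who accepts it, and $p$ to Alice. Suppose that in a conflict each gives priority to the issue delegated to the other. There is a resolution in which both accept only $p$, and one in which both accept only $q$. From the blank profile, Alice and Bob exchange their positions at every step. In the process of \cite{cg}, agreement on $p$ and agreement on $q$ are also both stable.
\end{example}

Finally, call a vote \emph{attainable} for $\R$ if repairs can generate it from direct votes. Formally, the attainable votes form the least set that contains $\1$, is closed under flips, and contains all votes of $\rho(X,t)$ whenever $\rho\in\R$ and it contains all votes of $t$. For minimal rules $\ast$ is attainable, as the repair of $\1$ under $C_{1,0}$.

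%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Analysis} \label{sec:analysis}

We first introduce leximin repair and show that it has the desired properties. We then show that these properties characterize it, and close with two results on systems that restrict the available votes.

\subsection{Leximin Repair}

One vector is \emph{leximin-better} than another if it is lexicographically larger once the entries of both are sorted in increasing order.

\begin{definition}[Leximin repair]
$\lex(X,t)$ is the leximin-best element of $K(X,t)$.
\end{definition}

Informally, the voter raises her support for all literals at the same speed. She stops raising a literal when she reaches her trustee's support for it, or when consistency allows no more. Call $\phi$ \emph{blocked} in $y\in K(X)$ if $(y\wedge y(\phi))+\varepsilon e_\phi\notin K(X)$ for all $\varepsilon>0$. The following is a version of the usual bottleneck condition for max-min fairness \cite{bertsekas,radunovic}.

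\begin{lemma} \label{lem:block}
The leximin-best element of $K(X,t)$ is unique. It is the only $y\in K(X,t)$ in which every literal $\phi$ with $y(\phi)<t(\phi)$ is blocked.
\end{lemma}

Clearly $\lex$ is a minimal repair rule and $\set{\lex}$ is a neutral menu.

\begin{theorem} \label{thm:lex}
Every election over $\set{\lex}$ has exactly one resolution $\y^*$. Moreover:
\begin{enumerate}
\item copying reaches $\y^*$ from every graded profile in at most $4n^2m$ steps;
\item $\y^*$ is computable in polynomial time when the option sets $X_i$ are listed explicitly;
\item $y^*_i(\phi)\geq 1/m$ whenever the guru of $i$ votes for $\phi$ and, for each voter on the chain, $\phi$ is consistent with $\gamma$ and her direct votes.
\end{enumerate}
\end{theorem}

In Example \ref{ex:ab}, Alice and Bob both end up giving weight $\frac12$ to each of $p$ and $q$. If no voter's gurus are in conflict, then adopting the gurus' votes is a resolution, so $\y^*$ is the usual outcome of liquid democracy. By Proposition \ref{prop:maj}, majority applied to $\y^*$ is consistent and closed on every simple agenda. This holds for all proxy profiles, without the assumption of \cite[Section 4.1]{cg} that voters choose jointly consistent gurus.

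\subsection{Characterization}

Fix a neutral menu $\R$. The idea is to regard voters as gates, and to turn any departure from leximin into a circuit that negates its own input.

\subsubsection{Gates and Inverters}

Take a rule $\rho\in\R$, an option set $X$ and an enumeration $p_1,\dots,p_M$ of its issues. The corresponding \emph{gate} on $X$ maps votes $(a_1,\dots,a_M)$ to the vote of $\rho(X,t)$ on $p_1$, where $t$ has vote $a_j$ on $p_j$. We call $a_1$ the \emph{own input} and the others the \emph{side inputs}. We write $g(a;b)$ for the value of a gate $g$ with own input $a$ and all side inputs equal to $b$.

A \emph{term} is built from variables and the constant $\1$ by gates and flips. The attainable votes are the values of the terms without variables, so we use them as constants too. A term is \emph{grounded} if descending through it, always along own inputs, leads to the constant $\1$ and not to a variable.

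\begin{definition}[Inverter]
An \emph{inverter} consists of grounded terms $F_1,\dots,F_s$ in variables $x_1,\dots,x_s$, where $s\geq1$, together with an attainable \emph{high vote} $v_j$ and a \emph{threshold} $\theta_j\in[0,v_j^+)$ for each variable, such that:
\begin{description}
\item[(high to low)] $F_j(v_1,\dots,v_s)^+\leq\theta_j$ for all $j$;
\item[(low to high)] if $z_h^+\leq\theta_h$ for all $h$, then $F_j(z_1,\dots,z_s)=v_j$ for all $j$.
\end{description}
\end{definition}

\begin{lemma} \label{lem:ring}
If a neutral menu has an inverter, then it has an election with two distinct resolutions consisting of attainable votes, in which copying from the blank profile does not converge.
\end{lemma}

Groundedness is what keeps this election free of delegation cycles on any single issue.

\begin{example}
Let $g$ be a gate on $C_{3,2}$ for a rule that scales conflicting weights proportionally, and let $F(x)=g(g(\1;x);x)$. If $x^+\leq\frac12$, neither gate meets a conflict and $F(x)=\1$. If $x=\1$, the inner gate returns weight $\frac23$ and the outer gate returns weight $\frac12$. So $F$ is an inverter. The same term is an inverter for Euclidean projection, where the outer gate returns weight $\frac49$.
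\end{example}

\subsubsection{Menus without Inverters}

Call a gate \emph{$\theta$-slack} if it is a gate on some $C_{M,k}$ with $k\geq M\theta+1$. By Example \ref{ex:card}, a gate on $C_{M,k}$ receives consistent advice whenever its side inputs have total weight at most $k-1$. It then returns its own input. In particular:
\begin{align} \label{eq:slack}
\text{a $\theta$-slack gate returns its own input if all side inputs have weight at most $\theta$.}
\end{align}
In Lemmas \ref{lem:approx}--\ref{lem:trunc}, $\R$ is a neutral menu \emph{without inverters}. Its rules need not be minimal. The first lemma says that identical advice on many issues must be cut back almost evenly.

\begin{lemma} \label{lem:approx}
Let $v$ be attainable and $0\leq\theta<\theta'\leq v^+$. There is a $\theta$-slack gate $g$ with $\theta<g(v;v)^+<\theta'$.
\end{lemma}

The second lemma provides an amplifier, in which many light votes can push down a heavy one.

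\begin{lemma} \label{lem:amp}
Let $v$ be attainable and $0\leq\theta_0<\theta<v^+$. Let $g$ be a $\theta$-slack gate and $u=g(v;v)$. Then there is a gate $H(a;b,c)$, with own input $a$ and two groups of side inputs set to $b$ and to $c$, such that
\[
H(v;v,u)^+\leq\theta, \qquad\text{and}\qquad H(v;b,c)=v \ \text{ whenever } b^+\leq\theta \text{ and } c^+\leq\theta_0 .
\]
\end{lemma}

With the amplifier, almost equal treatment becomes exactly equal treatment.

\begin{lemma} \label{lem:equal}
If $v$ is attainable and $1\leq k<Mv^+$, then every gate $f$ on $C_{M,k}$ satisfies $f(v;v)^+=k/M$.
\end{lemma}

So each $\lambda\in(0,1)\cap\mathbb{Q}$ is the weight of an attainable vote. The last lemma says that what happens above a level $\lambda$ cannot affect what happens below it.

\begin{lemma} \label{lem:trunc}
Suppose that no two attainable votes have the same positive weight. For $\lambda\in(0,1)\cap\mathbb{Q}$ let $[\lambda]$ be the attainable vote of weight $\lambda$. Let $f$ be a gate, possibly followed by a flip, and let $t=(t_1,\dots,t_M)$ consist of attainable votes. Obtain $t'$ by replacing each $t_j$ of weight above $\lambda$ by $[\lambda]$. Then
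\[
\min(f(t)^+,\lambda)=\min(f(t')^+,\lambda).
\]
\end{lemma}

For a minimal rule this means that a repair stays maximal when it is truncated at any such level. Only leximin repair behaves in this way, and the main result follows.

\begin{theorem} \label{thm:main}
Let $\R$ be a neutral menu of minimal repair rules. The following are equivalent:
\begin{enumerate}
\item In every election over $\R$, copying from the blank profile converges.
\item No election over $\R$ has two distinct resolutions consisting of attainable votes.
\item $\rho(X,t)=\lex(X,t)$ for every $\rho\in\R$, every option set $X$ and all plain advice $t$.
\end{enumerate}
If they hold, the attainable votes are exactly the votes of plain opinions. If they fail, some election has two resolutions such that majority accepts an issue in one and rejects it in the other.
\end{theorem}

Condition 1 asks only for a limit, yet it implies stabilization in polynomially many steps. The theorem also shows that such a platform can make no use of personal priorities or degrees of trust when it repairs ballots. If they change the repair of even one instance of plain advice, both guarantees are lost.

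\subsection{Whole Votes and Abstentions}

Leximin repair splits votes, and it abstains with the part it cannot cast. Both features are unavoidable, even if minimality is given up.

\begin{theorem} \label{thm:imp}
Let $\R$ be a neutral menu of repair rules. Suppose that all its rules map whole advice to whole opinions, or that all its rules map complete advice to complete opinions. Then some election over $\R$ has two distinct resolutions consisting of attainable votes, and copying from its blank profile does not converge.
\end{theorem}

The first case covers falling back on a default ballot, and moving to a nearest consistent ballot. The second covers every repair that replaces complete advice by a lottery over complete consistent ballots, with followers copying the resulting probabilities.

A platform that insists on whole votes must therefore drop neutrality. For minimal rules we can say exactly what is left. Given a linear order $\prec$ on literals, the \emph{$\prec$-priority rule} goes through whole advice in that order, and keeps each literal that is $X$-consistent with those already kept (cf.\ \cite{list}).

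\begin{proposition} \label{prop:priority}
Let $\R$ be a menu of minimal rules that map whole advice to whole opinions. Then no election over $\R$ has two distinct whole resolutions if and only if there is one linear order $\prec$ such that every rule in $\R$ is the $\prec$-priority rule on whole advice.
\end{proposition}

Such a platform has to impose the same ranking of positions on all voters. The proof uses the classical link between acyclic dependence and unique fixed points of Boolean networks \cite{robert}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions} \label{sec:conclusions}

Issue-by-issue delegation can be reconciled with consistency under every integrity constraint, with a unique outcome and without favouring any issue (Theorem \ref{thm:lex}). Among neutral menus of minimal repairs, leximin is the only way to do so on attainable advice (Theorem \ref{thm:main}). Abstention, which \cite{cg} identified as the cost of delegation cycles, is also a necessary cost of neutral and stable repair (Theorem \ref{thm:imp}).

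The characterization quantifies over all constraints, and a fixed agenda may admit further rules. It does not cover rules with memory, or centralized procedures that inspect the whole delegation graph. The polynomial running time assumes explicit option sets, and no such claim is made for constraints given as formulas. We leave open the classification for a fixed agenda, and that of non-neutral menus with fractional weights.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section*{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:maj}]
Let $\delta(\phi)$ be the left side of \eqref{eq:maj} minus the right side, so that $\delta(\neg\phi)=-\delta(\phi)$. If $\gamma\models\phi$, then $\delta(\phi)=n$. If $\gamma\wedge\phi\models\psi$, then $\mu(\phi)\leq\mu(\psi)$ and $\mu(\neg\psi)\leq\mu(\neg\phi)$ for every distribution $\mu$ on the models of $\gamma$, and hence $\delta(\phi)\leq\delta(\psi)$. Let $S=\set{\phi\mid\delta(\phi)>0}$. By these two observations $S$ contains no inconsistent singleton or pair, so it is consistent by simplicity. If $S$ entails $\psi$, then $S\cup\set{\neg\psi}$ has a minimal inconsistent subset, which contains $\neg\psi$ and at most one other literal. So, given $\gamma$, $\psi$ is valid or follows from a single member of $S$. In both cases $\delta(\psi)>0$.
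\end{proof}

The next fact is immediate from the definitions, and is used three times.

\begin{fact} \label{fact:mid}
Let $y$ be a non-negative vector, $c$ an index, $\lambda=y(c)$, $\varepsilon>0$ and $z=(y\wedge\lambda)+\varepsilon e_c$. The midpoint $(y+z)/2$ exceeds $\lambda$ at $c$ and wherever $y$ exceeds $\lambda$, and it equals $y$ elsewhere. In particular it is leximin-better than $y$.
\end{fact}

\begin{proof}[Proof of Lemma \ref{lem:block}]
A leximin-best $y\in K(X,t)$ exists by compactness. Suppose that $\lambda=y(\phi)<t(\phi)$ and $\phi$ is not blocked. Then $z=(y\wedge\lambda)+\varepsilon e_\phi$ lies in the convex set $K(X,t)$ for small $\varepsilon>0$, and Fact \ref{fact:mid} gives a contradiction. So every leximin-best element satisfies the stated condition.

Now suppose that $y\neq y'$ both satisfy it. Among the literals on which they differ, choose $\phi$ with $\min(y(\phi),y'(\phi))$ least, say $\lambda=y(\phi)<y'(\phi)\leq t(\phi)$. On any other literal, either $y$ and $y'$ agree or both are at least $\lambda$. Hence $(y\wedge\lambda)+(y'(\phi)-\lambda)e_\phi\leq y'$. So $\phi$ is not blocked in $y$, a contradiction.
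\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lex}]
View a graded profile as a vector indexed by the \emph{coordinates} $(i,\phi)$ with $\phi\in\pm D_i$, the direct votes being constants. Let $Y$ be the polytope of profiles with $y_i\in K(X_i)$ and $y_i\leq t_i(\y)$ for all $i$. It contains the blank profile and is closed under $\y\mapsto\y\wedge\lambda$. Let $\y^*$ be a leximin-best element of $Y$.

\fbox{Existence}
Suppose that $\lambda=y_i^*(\phi)<t_i(\y^*)(\phi)$ and $\phi$ is not blocked in $y_i^*$. Let ${\bf z}=(\y^*\wedge\lambda)+\varepsilon e_{(i,\phi)}$, with $0<\varepsilon\leq t_i(\y^*)(\phi)-\lambda$ small. Then ${\bf z}$ satisfies all constraints of $Y$, except perhaps $z_i(\phi)\leq t_i({\bf z})(\phi)$. At the midpoint of $\y^*$ and ${\bf z}$ this constraint holds too: its left side is $\lambda+\varepsilon/2$, and its right side is at least $(t_i(\y^*)(\phi)+\lambda)/2$. So the midpoint is in $Y$, contrary to Fact \ref{fact:mid}. By Lemma \ref{lem:block}, $\y^*$ is a resolution.

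\fbox{Claim 1 and uniqueness}
The \emph{depth} of a coordinate $(i,\phi)$ is the number of steps from $i$ to her guru on the issue of $\phi$. It lies between $1$ and $n$. Let $\lambda_1<\dots<\lambda_s$ be the values taken by the coordinates of $\y^*$, so $s\leq 2nm$. Put $T_j=2n(j-1)$ and $\lambda_{s+1}=\infty$. We show by induction on $j$ that, for all $T\geq T_j$, $\y^T$ agrees with $\y^*$ on the coordinates where $\y^*$ is below $\lambda_j$. This is vacuous for $j=1$. Assume it for some $j\leq s$.

(a) \emph{If $(i,\phi)$ has depth $h$ and $y_i^*(\phi)\geq\lambda_j$, then $y_i^T(\phi)\geq\lambda_j$ for $T\geq T_j+h$.} We use induction on $h$. The trustee of $i$ gives $\phi$ at least $\lambda_j$ in $\y^*$. She does so at time $T-1$ as well, because she either votes directly or has depth $h-1$. So if $\kappa=y_i^T(\phi)<\lambda_j$, then $\phi$ is blocked in $y_i^T$ by Lemma \ref{lem:block}. But each entry of $y^*_i$ either equals the corresponding entry of $y^T_i$ or is at least $\lambda_j$. Hence $(y_i^T\wedge\kappa)+(\lambda_j-\kappa)e_\phi\leq y_i^*\in K(X_i)$, a contradiction.

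(b) \emph{If $(i,\phi)$ has depth $h$ and $y_i^*(\phi)=\lambda_j$, then $y_i^T(\phi)=\lambda_j$ for $T\geq T_j+n+h$.} By (a) and the hypothesis on $j$, we have $y_i^*\wedge\lambda_j\leq y_i^T\in K(X_i)$. If $\phi$ is blocked in $y_i^*$, this forces $y_i^T(\phi)=\lambda_j$. Otherwise the trustee gives $\phi$ exactly $\lambda_j$ in $\y^*$, by Lemma \ref{lem:block}. By induction on $h$ she does so at time $T-1$, and again $y_i^T(\phi)\leq\lambda_j$.

Statement (b) completes the induction on $j$. Thus $\y^T=\y^*$ for $T\geq T_{s+1}$, and $T_{s+1}\leq4n^2m$. Starting the process at any resolution shows that this resolution is $\y^*$.

\fbox{Claim 2}
The polytope $Y$ has a linear description with auxiliary variables $\mu_i(x)$, $x\in X_i$. As in \cite{ogryczak}, the sum of the $k$ smallest entries of $\y$ is the maximum of $k\tau_k-\sum_c\sigma_{k,c}$ subject to $\sigma_{k,c}\geq0$ and $\sigma_{k,c}\geq\tau_k-\y(c)$. So $\y^*$ is found by maximizing these linear objectives in turn, for $k=1,2,\dots$, over one polyhedron of polynomial size. Each stage restricts to a face of that polyhedron, so all optimal values have polynomial size. The same argument shows that $\lex(X,t)$ has entries in $\mathbb{Q}$ if $t$ has. Hence \emph{$\lex$ maps plain advice to plain opinions}.

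\fbox{Claim 3}
Coordinates that do not satisfy the hypothesis are $0$ throughout $Y$. Giving $1/m$ to all the others yields a point of $Y$. Indeed, a voter $i$ has at most $m$ such literals, and a uniform mixture of one member of $X_i$ for each of them supports her opinion. Since $\y^*$ is leximin-best, it is also at least $1/m$ on all these coordinates.
\end{proof}

In the elections constructed below we prescribe each voter's option set freely. This is justified as follows.

\begin{fact} \label{fact:real}
Let $Q$ be a finite set of issues. Suppose that each of finitely many voters is given either direct votes on $Q$, or a set $D_i\subseteq Q$ and a non-empty $X_i\subseteq\set{0,1}^{D_i}$. Then a single constraint, with additional direct votes, realizes all these data.
\end{fact}

\begin{proof}
For each voter $i$ of the second kind take a fresh issue $s_i$, and a formula $\chi_i$ over $D_i$ whose set of models is $X_i$. Let $\gamma=\bigwedge_i(s_i\rightarrow\chi_i)$. Voter $i$ accepts $s_i$ and rejects every other issue outside $D_i$, so her option set is $X_i$. Voters of the first kind reject all fresh issues, which makes any votes on $Q$ consistent.
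\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ring}]
A gate on $C_{1,1}$ is the identity. By inserting such gates we may assume that every leaf of every $F_j$ lies below exactly $d\geq1$ gates. Let $Q$ be a finite set of issues, at least as large as the number of inputs of each gate used.

For each $b\in\set{0,1}$, $j\leq s$ and $\phi\in\pm Q$ we build a tree of voters, whose top voter $(b,j,\phi)$ \emph{represents $F_j$ on $\phi$}. Within the tree, the voter representing a subterm on a literal $\psi$ is defined recursively.
\begin{itemize}
\item The constant $\1$ is represented by a new direct voter who votes for $\psi$.
\item The variable $x_h$ is represented by the top voter $(1-b,h,\psi)$.
\item The flip of $G$ is represented by the voter representing $G$ on $\neg\psi$.
\item A subterm $g(G_1,\dots,G_M)$ is represented by a new voter. Choose literals $\psi_1=\psi,\psi_2,\dots,\psi_M$ on distinct issues of $Q$. Give her the option set and the rule of $g$, renamed by $p_k\mapsto\psi_k$. This rule is in $\R$ by neutrality. She delegates the issue of $\psi_k$ to the voter representing $G_k$ on $\psi_k$.
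\end{itemize}
A delegation on an issue $p$ always points to a voter who represents a subterm on $p$ or $\neg p$. If that voter delegates $p$ in turn, she does so along her own input. So, after its first step, a chain on $p$ descends along own inputs until it reaches a direct voter or a top voter. From a top voter it descends to a direct voter, because the $F_j$ are grounded. All chains therefore end, and Fact \ref{fact:real} gives an election.

Write $v=(v_1,\dots,v_s)$, $F=(F_1,\dots,F_s)$ and $w=F(v)$. Then $w_j^+\leq\theta_j<v_j^+$ and $F(w)=v$. Give every top voter $(0,j,\phi)$ the vote $v_j$ on $\phi$, and every top voter $(1,j,\phi)$ the vote $w_j$ on $\phi$. Now evaluate all trees from the leaves upwards, applying each voter's rule. This reproduces the assigned top votes, so it defines a resolution, and all its votes are attainable. Exchanging $v$ and $w$ gives a second one.

In the copying process, if all top voters $(b,j,\phi)$ cast $z_j$ on $\phi$ at time $T$, then they cast $F_j(z)$ at time $T+d$. In the blank profile they cast $\ast$, which has weight $0$. So they cast $v,w,v,w,\dots$ at times $d,2d,3d,4d,\dots$, and the process does not converge.
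\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Choose integers with $M\theta+1\leq k<M\theta'$. Apply some rule of $\R$ to $C_{M,k}$, with advice $v$ on every issue. Some issue receives weight at most $k/M<\theta'$. Let $g$ be a gate that lists this issue first. It is $\theta$-slack. If $g(v;v)^+\leq\theta$, then by \eqref{eq:slack} the grounded term $g(v;x)$ is an inverter with high vote $v$ and threshold $\theta$. Hence $g(v;v)^+>\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amp}]
Let $\eta=(\theta_0+\theta)/2$. Choose $M$ with $M(\theta-\eta)\geq2$, and let $k=\lceil2M\eta\rceil+1$. Apply some rule of $\R$ to $C_{2M,k}$, with advice $v$ on $M$ of the issues (the $v$-issues) and advice $u$ on the others (the $u$-issues).

We claim that every $u$-issue receives weight above $\eta$. Suppose one does not, and let $G(a;b,c)$ be the gate with own input $a$ on this issue, input $b$ on the $v$-issues and input $c$ on the other $u$-issues. Consider the grounded term
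\[
F(x)=G\big(g(v;x);\,x,\,g(x;x)\big).
\]
Then $F(v)=G(u;v,u)$ has weight at most $\eta$. Both $g$ and $G$ are $\eta$-slack. So if $z^+\leq\eta$, then \eqref{eq:slack} gives $g(v;z)=v$, $g(z;z)=z$ and $F(z)=G(v;z,z)=v$. Thus $F$ is an inverter with high vote $v$ and threshold $\eta$, a contradiction.

The $v$-issues therefore receive total weight less than $k-M\eta<M\eta+2\leq M\theta$, and one of them receives at most $\theta$. Let $H(a;b,c)$ be the gate with own input $a$ on that issue, input $b$ on the other $v$-issues and input $c$ on the $u$-issues. Then $H(v;v,u)^+\leq\theta$. If $b^+\leq\theta$ and $c^+\leq\theta_0$, the side inputs have total weight at most $M\theta+M\theta_0=2M\eta\leq k-1$. So $H$ returns its own input.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:equal}]
The $M$ repaired weights sum to at most $k$, and each of them is the output weight of some gate on $C_{M,k}$. So it suffices to show $f(v;v)^+\geq k/M$ for all such gates $f$.

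Suppose that $\theta_0=f(v;v)^+<k/M$, and pick $\theta\in(\theta_0,k/M)$. Lemma \ref{lem:approx} gives a $\theta$-slack gate $g$ such that $u=g(v;v)$ satisfies $\theta<u^+<k/M$. Take $H$ from Lemma \ref{lem:amp}. Let $x_1$ have high vote $v$ and threshold $\theta$, and let $x_2$ have high vote $u$ and threshold $\theta_0$. Define the grounded terms
\[
F_1=H(v;x_1,x_2),\qquad E=g(v;F_1),\qquad F_2=f(E;E).
\]
On high inputs $F_1^+\leq\theta$, so $E=v$ by \eqref{eq:slack}, and $F_2^+=\theta_0$. On low inputs $F_1=v$, so $E=u$. As $Mu^+<k$, the gate $f$ then receives consistent advice, and $F_2=u$. So $(F_1,F_2)$ is an inverter, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Suppose not. Then we can name the attainable votes $f(t)$ and $f(t')$ as $a$ and $z$, in one order or the other, so that $z^+<\min(a^+,\lambda)$. Put $\theta_0=z^+$, and choose $\theta$ and $\kappa\in\mathbb{Q}$ with
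\[
\theta_0<\theta<\kappa<\min(a^+,\lambda).
\]
For $\nu\in\set{\kappa,\lambda}$ write $\nu=k/L$ with $L(\nu-\theta)\geq1$, and let $g_\nu$ be a gate on $C_{L,k}$. It is $\theta$-slack. By Lemma \ref{lem:equal} and the hypothesis on attainable votes, $g_\nu(v;v)=[\nu]$ for every attainable $v$ with $v^+>\nu$.

Let $J=\set{j\mid t_j^+>\lambda}$. We build an inverter with a variable $x_0$ of high vote $a$ and threshold $\theta_0$, and for each $j\in J$ a variable $x_j$ of high vote $t_j$ and threshold $\theta$.

For $j\in J$, let $H_j$ be given by Lemma \ref{lem:amp} for $v=t_j$, $g=g_\kappa$ and $u=[\kappa]$. Put
\[
F_j=H_j\big(t_j;\,x_j,\,g_\kappa(x_0;x_0)\big).
\]
On high inputs $g_\kappa(a;a)=[\kappa]$, so $F_j^+\leq\theta$. On low inputs $g_\kappa(x_0;x_0)=x_0$ has weight at most $\theta_0$, so $F_j=t_j$.

Finally put $F_0=f(E_1,\dots,E_M)$, where
\[
E_j=\begin{cases}
t_j & \text{if } j\notin J,\\
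g_\lambda(t_j;x_j) & \text{if } j\in J \text{ and } a=f(t),\\
g_\lambda(t_j;F_j) & \text{if } j\in J \text{ and } a=f(t').
\end{cases}
\]
For $j\in J$, the vote $g_\lambda(t_j;b)$ equals $t'_j$ if $b=t_j$, and equals $t_j$ if $b^+\leq\theta$. So if $a=f(t)$, then $(E_1,\dots,E_M)$ is $t'$ on high inputs and $t$ on low inputs. If $a=f(t')$, it is $t$ on high inputs and $t'$ on low inputs. In both cases $F_0=z$ on high inputs and $F_0=a$ on low inputs. All the terms are grounded, since own inputs lead to the constants $t_j$. We have built an inverter, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Minimal rules never raise an entry. So every attainable vote $a$ has $a^+a^-=0$, and no two attainable votes have the same positive weight.

\fbox{$1)\Rightarrow3)$ and $2)\Rightarrow3)$}
Under either condition $\R$ has no inverter, by Lemma \ref{lem:ring}. By Lemma \ref{lem:equal}, $(\lambda,0)$ is attainable for each $\lambda\in(0,1)\cap\mathbb{Q}$. So are $\1$, $\ast$ and the flips of all these votes. Hence plain advice consists of attainable votes.

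Let $\rho\in\R$, let $t$ be plain and let $y=\rho(X,t)$. Since $\R$ is neutral and $\lex$ commutes with renamings, we may assume that $t$ vanishes on negative literals. Let $\lambda\in(0,1)\cap\mathbb{Q}$. Applying Lemma \ref{lem:trunc} with each issue in turn listed first gives $\rho(X,t\wedge\lambda)\wedge\lambda=y\wedge\lambda$. As $\rho(X,t\wedge\lambda)\leq t\wedge\lambda$, this says that $\rho(X,t\wedge\lambda)=y\wedge\lambda$. By minimality,
\begin{align} \label{eq:max}
y\wedge\lambda \text{ is a maximal element of } K(X,t\wedge\lambda).
\end{align}
Suppose now that some $\phi$ with $\kappa=y(\phi)<t(\phi)$ is not blocked in $y$. By Fact \ref{fact:mid} there is $y'\in K(X)$ that exceeds $\kappa$ at $\phi$ and wherever $y$ exceeds $\kappa$, and equals $y$ elsewhere. Choose $\lambda\in\mathbb{Q}$ above $\kappa$, but below $t(\phi)$ and below every entry of $y'$ that exceeds $\kappa$. Then $(y\wedge\lambda)+(\lambda-\kappa)e_\phi$ is at most $y'$ and at most $t\wedge\lambda$. This contradicts \eqref{eq:max}. By Lemma \ref{lem:block}, $y=\lex(X,t)$.

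\fbox{$3)\Rightarrow1)$ and $3)\Rightarrow2)$}
Since $\lex$ maps plain advice to plain opinions, every attainable vote is a vote of a plain opinion, and copying from the blank profile only produces plain opinions. That process is therefore the copying process for $\lex$. Likewise, every resolution consisting of attainable votes is a resolution for $\lex$. Theorem \ref{thm:lex} gives both conditions. Together with the previous part, this also identifies the attainable votes.

\fbox{Opposite majorities}
If the conditions fail, then $\R$ has an inverter, since we derived condition 3 from its absence. Take the election of Lemma \ref{lem:ring} and an issue $p\in Q$. On $p$, the top voter $(0,1,p)$ casts $v_1$ in one resolution and $w_1$ in the other, where $w_1^+<v_1^+$ and $v_1^-=0$. Choose positive integers $A,B$ with $w_1^+<B/A<v_1^+$. Add $A$ voters who delegate $p$ to her and reject everything else, and $B$ voters who reject everything. Both resolutions extend to the new voters. These reject all fresh issues of Fact \ref{fact:real}, so neither repair nor closure changes their votes on $p$. Their net contribution in favour of $p$ in \eqref{eq:maj} is $Av_1^+-B>0$ in one resolution, and at most $Aw_1^+-B<0$ in the other. Multiplying $A$ and $B$ by a large integer makes these contributions decisive.
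\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:imp}]
By Lemma \ref{lem:ring} it suffices to show that $\R$ has an inverter. Suppose it has none.

In the first case all attainable votes have weight $0$ or $1$. But Lemma \ref{lem:equal} yields one of weight $\frac12$.

In the second case all attainable votes have the form $(\lambda,1-\lambda)$, so Lemma \ref{lem:trunc} applies. Take for $f$ the identity gate followed by a flip, with $t=(\1)$ and $\lambda=\frac12$. Then $f(t)=\0$ has weight $0$, while $f(t')=(\frac12,\frac12)$ has weight $\frac12$. This contradicts the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:priority}]
Identify whole opinions with sets of literals. Then $\rho(X,S)$ is a maximal $X$-consistent subset of $S$, for all $\rho\in\R$.

\fbox{Left to right}
Write $\phi\leadsto\psi$ if $\phi\neq\psi$ and, for some $\rho\in\R$, $X$ and $S\supseteq\set{\phi,\psi}$, the literal $\psi$ lies in exactly one of $\rho(X,S)$ and $\rho(X,S\setminus\set{\phi})$. In that case $\phi$ and $\psi$ concern different issues.

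Suppose there is a cycle $\phi_0\leadsto\phi_1\leadsto\dots\leadsto\phi_k=\phi_0$, with indices of literals read modulo $k$. Arrange $2k$ voters in a ring, and give voter $j$ the rule and the option set of a witness $(\rho,X,S)$ for $\phi_{j-1}\leadsto\phi_j$. She delegates the issue of $\phi_{j-1}$ to voter $j-1$, and her other issues to direct voters who vote or abstain as $S$ does. Chains have length at most $2$, so Fact \ref{fact:real} gives an election. Voter $j$ either supports $\phi_j$ or abstains on it, and this state is a bijective function of the state of voter $j-1$. The composite around the ring is the square of a permutation of two states, and hence the identity. So there are two whole resolutions, a contradiction.

Thus $\leadsto$ is acyclic and extends to a strict linear order $\prec$. Let $I$ be an initial segment of $\prec$. Removing from the advice a literal outside $I$ does not affect which literals of $I$ are kept. Hence $\rho(X,S)\cap I=\rho(X,S\cap I)$, which is a maximal consistent subset of $S\cap I$. Taking $I=\set{\phi\mid\phi\preceq\psi}$ shows that $\psi\in S$ is kept exactly when it is consistent with the earlier literals kept.

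\fbox{Right to left}
Suppose two whole resolutions differ. Take the $\prec$-least literal $\psi$ on which some voter differs between them, and such a voter as close as possible to her guru on the issue of $\psi$. Her trustee's support for $\psi$ is the same in both, and so are the earlier literals she keeps. So she treats $\psi$ in the same way in both, a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
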